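# Convergence of Full-Step Affine Scaling under Degeneracy and Inexact Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that affine scaling with full steps to the boundary of the inscribed ellipsoid converges to an optimal solution of every solvable, full-rank linear program with an interior point. Neither nondegeneracy nor boundedness of the optimal set is assumed. The scaling weights may also differ from the slacks. For problems with $m$ constraints, the largest spread of the weight-to-slack ratios that is always safe is $1+(\gamma_*+o(1))m^{-1/4}$ as $m\to\infty$, where $\gamma_*=(8/(1+2\sqrt2))^{1/2}$. With exact weights, the prices of an infinite run converge to the analytic center of the dual optimal set.

## 1. Introduction

Affine scaling was introduced by Dikin [4] and rediscovered, after Karmarkar's work [8], by Barnes [2] and by Vanderbei, Meketon and Freedman [16]. In its original form it takes a *full step*, moving to the best point of an ellipsoid inscribed in the feasible region. Dikin [5] proved convergence under primal nondegeneracy (see Vanderbei and Lagarias [15]). Birge and Rosa [3] gave a geometric proof for the inequality form, assuming nondegeneracy and a bounded optimal set. They also remarked that the weights defining the ellipsoid need only stay within bounded ratios of the slacks, as happens under rank one updating.

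Results for degenerate problems have used other steps. Tseng and Luo [12] showed that the iterates converge, and that the limit is optimal for very short steps. Tsuchiya [13] obtained optimality for $1/8$ of the full step. Monteiro and Tsuchiya [10] obtained it for every fixed fraction below one, even with a convex quadratic objective. Tsuchiya and Muramatsu [14] treated steps of up to $2/3$ of the distance to the boundary of the feasible region. That fraction is sharp for the prices (Hall and Vanderbei [7]), and the fraction $0.999$ can give a nonoptimal limit (Mascarenhas [9]).

A full step can cover a fraction of this distance arbitrarily close to one, so these optimality theorems do not apply to it. Dikin and Roos [6] handled full steps for homogeneous problems with a positive cost vector. We know of no earlier proof for full steps on general degenerate problems, and of no analysis of inexact weights on such problems.

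We treat both questions. Theorem 1 proves convergence with full steps and no nondegeneracy assumption, for weights that may be wrong by a relative amount of order $m^{-1/4}$. Theorem 2 gives the limit of the prices for exact weights. Theorem 3 shows that the exponent $1/4$ and the constant in Theorem 1 are asymptotically best possible for worst-case weights. In particular, bounded ratios do not suffice under degeneracy. Steps that leave the ellipsoid are not considered.

The proof starts from Tsuchiya's local Karmarkar potential [13]. The new ingredient is a second term, formed from reciprocals of the slacks weighted by a direction toward the optimal set. Reciprocal slacks are familiar from the study of continuous trajectories (Adler and Monteiro [1]).

## 2. General Problems and Affine Scaling

The problem is

$$\max\ c^Tx\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. Only two assumptions are made:

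(A1) Some $x^0$ satisfies $Ax^0<b$, an optimal solution exists, and $c\ne0$.

(A2) $A$ has rank $n$.

The dual problem is $\min\{b^T\pi \mid A^T\pi=c,\ \pi\ge0\}$. Norms are Euclidean, and $e_i$ is the $i$th unit vector. The algorithm starts at $x^0$. It has a *tolerance* $\kappa\ge1$ and step lengths $\rho_k\in(0,1]$ with $\inf_k\rho_k>0$.

**Affine Scaling Algorithm**

**Step 1. Search direction.** Let $s^k=b-Ax^k$. Choose any weights $w^k>0$ such that

$$\max_i\,(w_i^k/s_i^k)\le\kappa\,\min_i\,(w_i^k/s_i^k).$$

With $S_k=\operatorname{diag}(s^k)$ and $W_k=\operatorname{diag}(w^k)$, the direction and the prices are

$$u^k=(A^TW_k^{-2}A)^{-1}c,\qquad \pi^k=W_k^{-2}Au^k .$$

**Step 2. Step size.** Let $v^k=\rho_ku^k/\|S_k^{-1}Au^k\|$.

**Step 3. Update.** Let $x^{k+1}=x^k+v^k$. Stop if a slack vanishes, and otherwise return to Step 1.

The full step is $\rho_k=1$, and the algorithm analyzed in [3] is the case $\kappa=\rho_k=1$. If $w^k\le s^k\le\kappa w^k$, the step to the boundary of the ellipsoid $\|W_k^{-1}Av\|\le1$ is also covered, since it has $1/\kappa\le\rho_k\le1$.

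Put $y^k=S_k^{-1}Av^k$. Then $\|y^k\|=\rho_k$ and $s_i^{k+1}=s_i^k(1-y_i^k)$. Let $\omega^k$ be a multiple of the vector $((s_i^k/w_i^k)^2)_i$ that lies in $[1/\kappa,\kappa]^m$. Since $A^T\pi^k=c$, there is $\mu_k>0$ such that

$$s_i^k\pi_i^k=\mu_k\omega_i^ky_i^k,\qquad c^Th=\mu_k\sum_{i=1}^m\omega_i^ky_i^k\,\frac{a_i^Th}{s_i^k}\quad\text{for all }h\in\mathbb R^n. \tag{2}$$

## 3. Proof of Convergence

Let

$$\gamma_*=\Big(\frac{8}{1+2\sqrt2}\Big)^{1/2}=1.4455\ldots$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $\kappa\le1+1/(5m)$, and in particular if the weights are the slacks, the algorithm stops at or converges to a point in the relative interior of the optimal set of (1).*

*(b) For each $\gamma\in(0,\gamma_*)$ there is $m_0$, depending only on $\gamma$, such that the same conclusion holds whenever $m\ge m_0$ and $\kappa\le1+\gamma m^{-1/4}$.*

We use six lemmas. The first three describe the iterates for any finite $\kappa$. The other three are inequalities for the change in a potential function. Lemmas 1 and 2 follow known arguments [3, 12].

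**Lemma 1.** *If the algorithm stops, it does so in the relative interior of the optimal set.*

**Proof:** If $s_i^{k+1}=0$, then $y_i^k=1$ and hence $y^k=e_i$. By (2), $c$ is a positive multiple of $a_i$. The optimal set is therefore the face on which constraint $i$ is active. No other constraint is active at $x^{k+1}$. ■

From now on the run is infinite. Constants in $O(\cdot)$ terms involving $k$ may depend on the problem and the run.

**Lemma 2.** *The prices are bounded, and $x^k$ converges to a point $x^*$. With $g_k=c^T(x^*-x^k)>0$, we have $\|x^k-x^*\|=O(g_k)$.*

**Proof:** We use the following result of Dikin [5], proved also in [15]. If $M$ has full column rank, the matrices $(M^TDM)^{-1}M^TD$ are bounded uniformly over all positive diagonal $D$. Taking $M=A$ bounds $\pi^k$.

Let the columns of $Z$ be a basis of $c^\perp$. Since $c^Tv^k>0$, we may write $v^k=(c^Tv^k)(c/\|c\|^2+Zt^k)$. The equation $Z^TA^TW_k^{-2}Av^k=0$ gives

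$$t^k=-(M^TDM)^{-1}M^TD\,Ac/\|c\|^2,\qquad M=AZ,\quad D=W_k^{-2}.$$

Hence $\|v^k\|=O(c^Tv^k)$. The objective is bounded above, so summing this estimate proves the remaining claims. ■

Let $N$ be the set of constraints active at $x^*$, let $B$ be its complement, and let $q=|N|$. Define

$$\lambda_k=\frac{c^Tv^k}{g_k}\in(0,1),\qquad z_i^k=\frac{s_i^k}{g_k}\quad(i\in N),\qquad \ell(t)=-\log(1-t).$$

Then

$$g_{k+1}=(1-\lambda_k)g_k,\qquad z_i^{k+1}=z_i^k\,\frac{1-y_i^k}{1-\lambda_k}. \tag{3}$$

**Lemma 3.**

*(i) The set $N$ is nonempty, $z^k$ is bounded, $\inf_k\lambda_k>0$, $y_B^k=O(g_k)$ and $\pi_B^k\to0$. Moreover,*

$$\sum_{i\in N}\omega_i^ky_i^k(\lambda_k-y_i^k)=O(g_k^2). \tag{4}$$

*(ii) $\ell(\max_iy_i^k)\le2\ell(\lambda_k)+O(1)$.*

*(iii) If the rows of $A_N$ are dependent and $q\le2$, then $y_i^k-\lambda_k\to0$ for $i\in N$.*

*(iv) Suppose $x^*$ is not in the relative interior of the optimal set. Then there is a nonzero $r\ge0$ in $\mathbb R^N$ such that*

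$$\limsup_k\sum_{i\in N}p_i^k\omega_i^ky_i^k\le0,\qquad\text{where}\quad p_i^k=\frac{r_i/z_i^k}{\sum_{j\in N}r_j/z_j^k}.$$

*If the rows of $A_N$ are independent, $r$ can be taken to be some $e_i$.*

**Proof:** We omit the index $k$.

(i) Lemma 2 gives $y_B=O(g)$. Since $\|y\|$ is bounded away from zero, $N\neq\emptyset$. The vector $z$ is bounded because $s_N=A_N(x^*-x)$.

Put $\eta_i=a_i^T(x^*-x)/s_i$. This equals $1$ on $N$ and is $O(g)$ on $B$. Taking $h=v$ and $h=x^*-x$ in (2) gives

$$\lambda g=\mu\sum_i\omega_iy_i^2,\qquad g=\mu\sum_i\omega_i\eta_iy_i,\qquad\text{so}\qquad\sum_i\omega_iy_i(\lambda\eta_i-y_i)=0. \tag{5}$$

The first equation gives $\mu=O(g)$, and so $\pi_B\to0$. The last gives (4). By the Cauchy–Schwarz inequality it also gives $\lambda\ge\|y\|/(\kappa^2\|\eta\|)$.

(ii) Let $y_j$ be the largest entry, and suppose first that $y_j>1/2$. For large $k$ we then have $j\in N$, and (5) gives

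$$\omega_jy_j(y_j-\lambda)\le\kappa\lambda\|\eta\|\sqrt{1-y_j^2}.$$

Hence $1-\lambda=(1-y_j)+(y_j-\lambda)\le(2+3\kappa^2\lambda\|\eta\|)\sqrt{1-y_j}$. This bound is trivial if $y_j\le1/2$. In both cases,

$$\ell(y_j)\le2\ell(\lambda)+2\log(2+3\kappa^2\lambda\|\eta\|). \tag{6}$$

(iii) The rows of $A_N$ are nonzero, so $q=2$ and the two slacks have a fixed ratio. The two entries of $y_N$ are therefore equal. They are eventually bounded away from zero, so the claim follows from (4).

(iv) Any limit point $\hat\pi$ of the prices satisfies $c=A_N^T\hat\pi_N$. Take $x^\circ$ in the relative interior of the optimal set, and put $h=x^\circ-x^*$ and $r=-A_Nh$. Then $r\ge0$ and $c^Th\ge0$.

If $r=0$, then $c^Th=0$, so $x^*$ is optimal. Every constraint active at $x^*$ is then active at $x^\circ$, and hence on the whole optimal set. This puts $x^*$ in the relative interior, contrary to hypothesis. Thus $r\ne0$.

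Since $\hat\pi_N^Tr=-c^Th\le0$, some $i\in N$ has $\hat\pi_i\le0$. If the rows of $A_N$ are independent, replace $h$ by a solution of $A_Nh=-e_i$ and $r$ by $e_i$. The inequality $c^Th\ge0$ is preserved.

In either case, (2) gives $\sum_N\omega_iy_ir_i/s_i\le O(g)$. Divide by $\sum_Nr_i/s_i$, which tends to infinity. ■

For $\alpha\ge0$, consider the potential

$$\Psi_k=\sum_{i\in N}\log z_i^k-\alpha\log\sum_{i\in N}\frac{r_i}{z_i^k}.$$

It is bounded above because $z^k$ is bounded. By (3), $\Psi_{k+1}-\Psi_k=D_\alpha(y_N^k,\lambda_k,p^k)$, where

$$D_\alpha(y,\lambda,p)=(q+\alpha)\ell(\lambda)-\sum_{i=1}^q\ell(y_i)-\alpha\log\sum_{i=1}^q\frac{p_i}{1-y_i}.$$

In terms of $\theta=\lambda/(1-\lambda)$ and $\nu_i=1-y_i/\lambda$,

$$D_\alpha=\sum_i\log(1+\theta\nu_i)-\alpha\log\sum_i\frac{p_i}{1+\theta\nu_i}. \tag{7}$$

This expression vanishes at $\theta=0$. It is concave in $\theta$, since a sum of log-convex functions is log-convex. Scaling up $(y,\lambda)$ fixes $\nu$ and increases $\theta$. Positivity of $D_\alpha$ for a longer step therefore implies positivity for a shorter one.

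The second assertion of the next lemma is the monotonicity of Karmarkar's potential in the homogeneous setting studied by Dikin and Roos [6]. We claim no novelty for it, but include a proof.

**Lemma 4.** *Let $y\in(0,1)^d$, $\|y\|\le1$ and $\lambda=\sum y_i^2/\sum y_i$. Then $\sum\ell(y_i)\le(d+\frac35)\ell(\lambda)$. If $d\ge3$, then $\sum\ell(y_i)\le d\,\ell(\lambda)$, with equality only when all the $y_i$ are equal.*

**Proof:** The case of equal entries is trivial, so we exclude it. For $K\ge d$,

$$K\ell(\lambda)-\sum\ell(y_i)=(K-d)\log(1+\theta)+\sum\log(1+\theta\nu_i)$$

is concave in $\theta$ and vanishes at $0$. We may therefore assume $\|y\|=1$. Then $\sigma=\sum y_i$ lies in $(1,\sqrt d)$, and $\lambda=1/\sigma$.

If $d=2$, then $(1-y_1)(1-y_2)=(\sigma-1)^2/2\ge(1-\lambda)^2/2$. Also $\ell(\lambda)\ge\log(2+\sqrt2)\ge\frac53\log2$. These two inequalities give the claim.

Now let $j=d-1\ge2$. Let $\xi$ be the larger root of $(\sigma-t)^2=j(1-t^2)$, and let $\beta=(\sigma-\xi)/j$. Then

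$$1>\xi>\beta>0,\qquad \xi+j\beta=\sigma,\qquad \xi^2+j\beta^2=1.$$

The Cauchy–Schwarz inequality gives $(\sigma-y_i)^2\le j(1-y_i^2)$, so $y_i\le\xi$ for every $i$.

Let $P$ be the quadratic that agrees with $\ell$ at $\xi$, and agrees with it to first order at $\beta$. Since $\ell'''>0$, the interpolation remainder formula gives $\ell\le P$ on $(-\infty,\xi]$. The vectors $y$ and $(\xi,\beta,\dots,\beta)$ have the same sum and the same sum of squares. Hence

$$\sum\ell(y_i)\le\sum P(y_i)=\ell(\xi)+j\ell(\beta).$$

Define $T$ and $U$ by $1-T=(1-\xi)/(1-\lambda)$ and $1+U=(1-\beta)/(1-\lambda)$. It remains to show that $(1-T)(1+U)^j>1$. With $\delta=\xi-\beta$, we have

$$\xi\sigma=1+j\beta\delta,\qquad\beta\sigma=1-\xi\delta,\qquad\sigma-1=\frac{j\beta(1+\delta)}{1+\xi}.$$

Consequently,

$$T=\frac{\delta(1+\xi)}{1+\delta}>\delta,\qquad1-T=\frac{\beta\sigma}{1+\delta},\qquad jU=\frac{\xi T}{\beta}.$$

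Since $(1+U)^j\ge1+jU+(jU)^2/4$,

$$(1-T)(1+U)^j-1\ge T\left[\frac{(1+j\beta\delta)\big(1+\xi\delta/(4\beta)\big)}{1+\delta}-1\right].$$

The bracket is positive, because $j\beta+\xi/(4\beta)\ge\sqrt{j\xi}$ and $j\xi\ge j/\sqrt{j+1}>1$. ■

Lemma 3 suggests the following definition. A *$(q,\kappa)$-configuration* consists of a vector $y\in\mathbb R^q$ with $0<\|y\|\le1$, a number $\lambda\in(0,1)$ and a probability vector $p\in\mathbb R^q$, such that for some $\omega\in[1/\kappa,\kappa]^q$,

$$\sum_i\omega_iy_i(\lambda-y_i)=0,\qquad\sum_ip_i\omega_iy_i\le0. \tag{8}$$

Such a $y$ has a positive entry and a nonpositive entry. All its entries are below $1$, since $y=e_i$ would force $\lambda=1$. Thus $D_\alpha$ is defined and continuous near every configuration.

**Lemma 5.** *If $\kappa\le1+1/(5q)$, then $D_0>0$ at every $(q,\kappa)$-configuration.*

**Proof:** Let $I$ index the positive entries of $y$, so that $1\le|I|\le q-1$. Put $\lambda_+=\sum_Iy_i^2/\sum_Iy_i$. By (8),

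$$\frac{\lambda}{1-\lambda}=\frac{\sum\omega_iy_i^2}{\sum\omega_iy_i(1-y_i)}\ge\kappa^{-2}\frac{\lambda_+}{1-\lambda_+}.$$

The concavity of $\log(1+t)$ then gives $\ell(\lambda)\ge\kappa^{-2}\ell(\lambda_+)$. By Lemma 4,

$$\sum_i\ell(y_i)\le\sum_{i\in I}\ell(y_i)\le(q-\tfrac25)\ell(\lambda_+).$$

Finally, $q\kappa^{-2}>q-\frac25$. ■

The second term of the potential allows a much larger tolerance when $q$ is large.

**Lemma 6.** *Let $0<\gamma<\gamma_*$, $\alpha_0=2\sqrt2-2$ and $\alpha=\alpha_0\sqrt q$. For all sufficiently large $q$, we have $D_\alpha>0$ at every $(q,1+\gamma q^{-1/4})$-configuration.*

**Proof:** Put $\varepsilon=\gamma q^{-1/4}$, so that $|\omega_i-1|\le\varepsilon$. If $\lambda\ge\|y\|$, then every $\nu_i$ is nonnegative and one is at least $1$, so (7) is positive. Otherwise, by concavity, we may scale $(y,\lambda)$ so that $\|y\|=1$.

Suppose there are such configurations with $D_\alpha\le0$ along a sequence $q\to\infty$. All limits below refer to this sequence. Write

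$$L=\lambda\sqrt q,\qquad\xi=\max_iy_i>0,\qquad\zeta=-\min_iy_i\ge0,\qquad H=\frac{\xi+\zeta}2 .$$

The first equation of (8) gives

$$\Big|\lambda\sum y_i-1\Big|=\Big|\sum(1-\omega_i)y_i(\lambda-y_i)\Big|\le\varepsilon(L+1). \tag{9}$$

Since $\lambda\sum y_i\le L$, we may pass to a subsequence on which $L\to L_\infty\in[1,\infty]$ and $\xi$ and $\zeta$ converge. The derivation of (6), with every $\eta_i=1$, shows that for large $q$,

$$\ell(\xi)\le2\ell(\lambda)+2\log(2+4L). \tag{10}$$

*Case 1: $L_\infty=\infty$.* Apart from one largest entry, each $y_i$ is at most $1/\sqrt2$ and so satisfies $\ell(y_i)\le2|y_i|$. Also $\log\sum p_i/(1-y_i)\le\ell(\xi)$. By (10) and $\ell(\lambda)\ge\lambda$,

$$D_\alpha\ge(q-\alpha-2)\lambda-2(1+\alpha)\log(2+4L)-2\sqrt q .$$

Thus $D_\alpha/\sqrt q\to\infty$, a contradiction.

In the remaining cases $\lambda\to0$, and (10) keeps $\xi$ bounded away from $1$. Let $\bar y=\sum p_iy_i$. A distribution on an interval of length $2H$ has standard deviation at most $H$, so $\sum p_i|y_i|\le H+|\bar y|$. By (8),

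$$\bar y\le\sum p_i(1-\omega_i)y_i\le\varepsilon(H+|\bar y|),$$

and therefore $\bar y\le\varepsilon H/(1-\varepsilon)$. On $[-\zeta,\xi]$ the convex function $1/(1-t)$ lies below its chord:

$$\frac1{1-t}\le1+\frac{\xi\zeta+t}{(1-\xi)(1+\zeta)}.$$

It follows that

$$\log\sum_i\frac{p_i}{1-y_i}\le\frac{\xi\zeta+\varepsilon H/(1-\varepsilon)}{1-\xi}. \tag{11}$$

*Case 2: $1<L_\infty<\infty$.* In this case let $\xi$ and $\zeta$ denote the limits, and put $\beta=(1-\xi^2-\zeta^2)^{1/2}$. By (9), $\sum y_i/\sqrt q\to1/L_\infty$. The Cauchy–Schwarz inequality, applied to all but the two extreme entries, gives $1/L_\infty\le\beta$. Since $\sum\ell(y_i)=\sum y_i+O(1)$, (11) yields

$$\liminf\frac{D_\alpha}{\sqrt q}\ge L_\infty-\frac1{L_\infty}-\alpha_0\frac{\xi\zeta}{1-\xi}.$$

Now

$$(1-\xi^2)(1-\beta^2)=\zeta^2+\xi^2\beta^2\ge2\xi\zeta\beta\ge(1+\xi)\xi\zeta\beta .$$

Hence $\xi\zeta/(1-\xi)\le1/\beta-\beta\le L_\infty-1/L_\infty$. As $\alpha_0<1$, the lower limit is positive, a contradiction.

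*Case 3: $L_\infty=1$.* Put $\delta_i=\lambda-y_i$. By (9), $\|\delta\|^2=L^2-2\lambda\sum y_i+1\to0$. In particular, $\xi\to0$. From (8) and $|y_i|\le\lambda+|\delta_i|$,

$$\lambda\sum\delta_i=\sum\delta_i^2+\sum(1-\omega_i)y_i\delta_i\ge\sum\big[(1-\varepsilon)\delta_i^2-\varepsilon\lambda|\delta_i|\big].$$

We have $D_0=\sum\log(1+\delta_i/(1-\lambda))$, and $\log(1+t)\ge t-t^2$ near $0$. Since $\lambda=o(\varepsilon)$, for large $q$,

$$\lambda(1-\lambda)D_0\ge\sum\big[(1-2\varepsilon)\delta_i^2-\varepsilon\lambda|\delta_i|\big].$$

Each term is at least $-\varepsilon^2\lambda^2/(4-8\varepsilon)$. For the two extreme entries we use instead the lower bound $(1-3\varepsilon)\delta_i^2-\varepsilon\lambda^2/4$. Their values of $\delta_i$ differ by $2H$, so their squares sum to at least $2H^2$. Thus

$$\lambda(1-\lambda)D_0\ge2(1-3\varepsilon)H^2-\frac{\varepsilon^2L^2}{4-8\varepsilon}-\frac{\varepsilon\lambda^2}2. \tag{12}$$

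Write $H=\varepsilon t$. Note that $\lambda=L\varepsilon^2/\gamma^2$, that $\lambda(1-\lambda)\sqrt q\to1$, and that $\xi\zeta\le H^2$. Combining (11) and (12) gives

$$\frac{D_\alpha}{\varepsilon^2\sqrt q}\ge(2-\alpha_0+o(1))\,t^2-(\alpha_0+o(1))\,t+\frac{\alpha_0}{\gamma^2}-\frac14+o(1).$$

The minimum of this quadratic over all real $t$ tends to

$$\frac{\alpha_0}{\gamma^2}-\frac14-\frac{\alpha_0^2}{4(2-\alpha_0)}=\alpha_0\Big(\frac1{\gamma^2}-\frac{1+2\sqrt2}{8}\Big)>0.$$

This is again a contradiction. ■

**Proof of Theorem 1.** By Lemma 1 we may assume that the run is infinite. Suppose that $x^*$ is not in the relative interior of the optimal set, and take $r$ from Lemma 3(iv).

If the rows of $A_N$ are independent, we take $r=e_i$ and obtain $\limsup y_i^k\le0$. Since $\inf\lambda_k>0$, (3) makes $z_i^k$ unbounded, which is impossible. If the rows are dependent and $q\le2$, parts (iii) and (iv) of Lemma 3 contradict $\inf\lambda_k>0$. Hence $q\ge3$.

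We next choose $\alpha$. In (a), take $\alpha=0$. In (b), let $q_0\ge9$ be such that Lemma 6 holds for all $q\ge q_0$, and choose $m_0$ with $\gamma m_0^{-1/4}\le1/(5q_0)$. Take $\alpha=0$ if $q<q_0$, and $\alpha=\alpha_0\sqrt q$ otherwise. In every case $q-\alpha>2$. Since $q\le m$, Lemma 5 or Lemma 6 shows that $D_\alpha>0$ at all $(q,\kappa)$-configurations.

At most one entry of $y^k$ exceeds $1/\sqrt2$. Lemma 3(ii) therefore gives

$$D_\alpha(y_N^k,\lambda_k,p^k)\ge(q-\alpha-2)\,\ell(\lambda_k)-O(1). \tag{13}$$

Because $\Psi_k$ is bounded above, its increments have upper limit at most $0$ along some subsequence. Refine this subsequence so that $(y_N^k,\lambda_k,p^k,\omega_N^k)$ converges. By (13), the limit of $\lambda_k$ is less than $1$. By Lemma 3(i) and (iv), the limit of $(y_N^k,\lambda_k,p^k)$ is then a $(q,\kappa)$-configuration. Continuity gives $D_\alpha\le0$ there, a contradiction. □

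The case of independent rows used no bound on $\kappa$. For nondegenerate problems every finite tolerance is therefore safe, in agreement with the remark in [3].

## 4. Convergence of the Prices

Let $\kappa=1$. By Theorem 1, $N$ is the set of constraints active on the whole optimal set. The dual optimal set is $\{\pi\ge0\mid A^T\pi=c,\ \pi_B=0\}$, and its *analytic center* is the unique maximizer of $\sum_N\log\pi_i$ over it. The next theorem extends to full steps the description of the prices given in [14] for steps of up to $2/3$ of the distance to the boundary.

**Theorem 2.** *Assume (A1) and (A2), let $\kappa=1$, and suppose that the run is infinite. Then $\pi^k$ converges to the analytic center of the dual optimal set. If $q\ge3$, the optimality gaps satisfy $g_{k+1}/g_k=1-\rho_k/\sqrt q+o(1)$.*

**Proof:** If the rows of $A_N$ are independent, the system $A^T\pi=c$, $\pi_B=0$ has one solution. It is the only dual optimum and the only limit point of $\pi^k$. It therefore suffices to treat the case of dependent rows and the case $q\ge3$. In both we claim that

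$$y_i^k-\lambda_k\to0\qquad(i\in N). \tag{14}$$

For $q\le2$ this is Lemma 3(iii), so let $q\ge3$. Let $G_k=D_0(y_N^k,\lambda_k)$ be the increment of $\sum_N\log z_i^k$. The partial sums of $G_k$ are bounded above. The estimate (13) with $\alpha=0$ does not involve $r$ and remains valid. It gives $\bar\lambda<1$ such that $G_k\ge1$ whenever $\lambda_k>\bar\lambda$.

Suppose instead that $\lambda_k\le\bar\lambda$ and $k$ is large. By (4), the number $\lambda_k'=\sum_N(y_i^k)^2/\sum_Ny_i^k$ equals $\lambda_k+O(g_k^2)$. We have $D_0(y_N^k,\lambda_k')\ge0$. This follows from Lemma 4 if $y_N^k>0$, and otherwise from Lemma 5 with $p$ concentrated on a nonpositive entry.

Thus $G_k\ge-O(g_k^2)$ for all large $k$. Since $g_k$ decreases geometrically, $\sum|G_k|<\infty$, and so $G_k\to0$. Every limit point $(y,\lambda)$ of $(y_N^k,\lambda_k)$ consequently has $\lambda=\sum y_i^2/\sum y_i\le\bar\lambda$ and $D_0=0$. Lemmas 4 and 5 force $y_i=\lambda$ for all $i$, which proves (14).

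The rate follows from (3), (14) and $\|y_N^k\|=\rho_k+o(1)$. By (2), (5) and (14),

$$z_i^k\pi_i^k=\frac{y_i^k}{\sum_j\eta_j^ky_j^k}\to\frac1q\qquad(i\in N).$$

Let $(\hat z,\hat\pi)$ be a limit point of the bounded sequence $(z^k,\pi^k)$. Then $A^T\hat\pi=c$, $\hat\pi_B=0$ and $\hat\pi_N>0$. Moreover, the vector $(1/\hat\pi_i)_{i\in N}=q\hat z$ lies in the range of $A_N$. These are the optimality conditions for the analytic center. □

## 5. Sharpness of the Tolerance

The following example uses a symmetric zigzag into a degenerate vertex, a device taken from Mascarenhas [9]. In [9] the zigzag is caused by long steps. Here the steps stay in the ellipsoid, and the weights cause it. The weights are chosen adversarially, so the example does not show that any particular updating rule fails.

**Theorem 3.** *Let $\gamma>\gamma_*$. For all sufficiently large $m$ there is a problem (1) with three variables and $m$ constraints, some repeated, that satisfies (A1) and (A2) and has a unique optimum, and on which some run with full steps and $\kappa=1+\gamma m^{-1/4}$ converges to a nonoptimal vertex.*

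**Proof:** Write $m=2d+2+j$ with $j\in\{1,2\}$, and set

$$\varepsilon=\gamma_*m^{-1/4},\qquad\tau=\frac{\varepsilon}{4\sqrt m},\qquad\sigma=\frac{\varepsilon}{4\sqrt2}.$$

Maximize $-x_1+m^{-2}x_3$ subject to

$$x_1\pm\tau x_2\ge0\ \ (d\text{ copies of each}),\qquad x_3\pm\sigma x_2\ge0,\qquad x_3\le1\ \ (j\text{ copies}).$$

The unique optimum is $(0,0,1)$, and the origin is a nonoptimal vertex. We construct a run of the form

$$x^k=g_k\,(1,(-1)^k,1),\qquad g_0=1/m,\qquad g_{k+1}=(1-\lambda_k)g_k .$$

By the symmetry $x_2\mapsto-x_2$, it suffices to consider the step $v$ from $g(1,1,1)$ to $(1-\lambda)g(1,-1,1)$. All estimates below are for $m\to\infty$ and are uniform in $g\in(0,1/m]$.

*The step length.* The slack $g(1+t)$, where $t=\pm\tau$ or $\pm\sigma$, has relative decrease

$$y(t)=\lambda+\frac{2(1-\lambda)t}{1+t}.$$

The slack $1-g$ has relative decrease $-\lambda g/(1-g)$. Hence $\|y\|^2=m\lambda^2+o(1)$, uniformly for $\frac12\le\lambda\sqrt m\le2$. By continuity we can choose $\lambda$ in this range with $\|y\|=1$. Then

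$$\lambda\sim m^{-1/2}=\frac{1+2\sqrt2}{8}\,\varepsilon^2 .$$

*The weights.* Take $w_i=s_i/\sqrt{\omega_i}$. Here $\omega_i=1\mp\varepsilon f_1$ for the constraints $x_1\pm\tau x_2\ge0$, $\omega_i=1\mp\varepsilon f_2$ for $x_3\pm\sigma x_2\ge0$, and $\omega_i=1$ for the rest. The numbers $f_1$ and $f_2$ are to be determined. Define

$$E(t)=\frac{y(t)}{1+t}+\frac{y(-t)}{1-t}=\frac{2\lambda}{1-t^2}-\frac{8(1-\lambda)t^2}{(1-t^2)^2},$$

$$F(t)=\frac{y(t)}{1+t}-\frac{y(-t)}{1-t}=\frac{4(1-\lambda)t(1+t^2)}{(1-t^2)^2}-\frac{2\lambda t}{1-t^2}.$$

Then $gA^TW^{-2}Av=g\sum_i\omega_iy_ia_i/s_i=-(P_1,P_2,P_3)^T$, where

$$\begin{aligned}
P_1&=d\,[E(\tau)-\varepsilon f_1F(\tau)],\\
P_2&=d\tau\,[F(\tau)-\varepsilon f_1E(\tau)]+\sigma\,[F(\sigma)-\varepsilon f_2E(\sigma)],\\
P_3&=E(\sigma)-\varepsilon f_2F(\sigma)+j\lambda g^2/(1-g)^2 .
\end{aligned}$$

The vector $v$ is the algorithm's full step if $A^TW^{-2}Av$ is a positive multiple of $c$. This means

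$$P_2=0,\qquad P_3+m^{-2}P_1=0,\qquad P_1>0. \tag{15}$$

The formulas for $E$ and $F$ give

$$E(\tau)\sim2\lambda,\qquad F(\tau)\sim4\tau,\qquad E(\sigma)\sim\varepsilon^2/\sqrt2,\qquad F(\sigma)\sim\varepsilon/\sqrt2 .$$

The two equations in (15) are linear in $(f_1,f_2)$. After division by $\varepsilon^2$, their coefficients converge to those of the nonsingular system

$$\tfrac14(1-f_1)=0,\qquad\tfrac1{\sqrt2}(1-f_2)=0 .$$

For large $m$ they therefore have a solution with $f_1,f_2=1+o(1)$. For this solution $P_1\sim2d\lambda>0$, and

$$\frac{\max_i(w_i/s_i)}{\min_i(w_i/s_i)}=\Big(\frac{\max_i\omega_i}{\min_i\omega_i}\Big)^{1/2}=1+(1+o(1))\varepsilon\le1+\gamma m^{-1/4}.$$

The construction can thus be repeated at every iteration. Since $\lambda_k\ge1/(2\sqrt m)$, the iterates converge to the origin. □

Let $\kappa_m$ be the supremum of the tolerances for which every full-step run stops at or converges to an optimum, on every problem with $m$ constraints satisfying (A1) and (A2). Theorems 1 and 3 show that $\kappa_m\ge1+1/(5m)$ for every $m$, and that

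$$\lim_{m\to\infty}m^{1/4}(\kappa_m-1)=\Big(\frac{8}{1+2\sqrt2}\Big)^{1/2}.$$
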